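# The Context-Tree Weighting Bound: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the redundancy bound of Willems, Shtarkov, and Tjalkens for context-tree weighting. The bound is obtained with its original constants, for every individual sequence and every length. The only delicate part of the known proofs is a lower bound on the Krichevsky–Trofimov estimator. We derive it from one observation: for any coin, $2b$ ones in $2n$ tosses are at most as likely as $b$ ones in $n$ tosses. The observation follows from the inequality of the arithmetic and geometric means. The derivation needs no likelihood maximization, derivatives, limits, Stirling approximation, or matching of factors.

**Index Terms**—Context-tree weighting, universal source coding, Krichevsky–Trofimov estimator, individual redundancy, log-concavity.

## I. Introduction—Ideas

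*Context-tree weighting* compresses the output of a binary tree source whose model and parameters are both unknown. Willems, Shtarkov, and Tjalkens [10, Theorem 2] bounded its redundancy by the sum of a model term, a parameter term, and a coding term. The first and last of these are easy to obtain. The work lies in the parameter term, where one must show that the estimator of Krichevsky and Trofimov [5] loses at most $\frac12\log n+1$ bits on $n$ symbols against any memoryless source.

In [10, Appendix II] this is done by passing to the maximum-likelihood parameter and proving that a normalized ratio is monotone. That argument uses two auxiliary functions, their derivatives, power series, two limits, and a separate boundary case. Veness *et al.* [9] quote the resulting inequality in their account of the method. Kontoyiannis [4] extends the redundancy bound to general alphabets and weights.

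The simplest earlier argument known to us shows instead that constant sequences are the worst case for the estimator. It is presented by Csiszár and Shields [2, Ch. 6] and, as far as we recall, goes back to Davisson, McEliece, Pursley, and Wallace [3] (see also Shtarkov [7], and Cover and Ordentlich [1]). It too begins by maximizing the likelihood. It then compares two products of $n$ fractions, using a counting argument to construct a one-to-one assignment between their factors.

We reach the same worst-case statement without the maximization or the assignment. For an *arbitrary* parameter, the statement says that the self-convolution of a binomial distribution at $2b$ is at most the distribution itself at $b$. In this form it is proved by a single summation (Appendix II). This is the contribution of the present paper. The remaining steps are condensed from [10], and are proved in full so that no lemma of that paper is assumed.

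## II. Tree Sources of Bounded Memory

### A. Strings

We write $l(s)$ for the length of a binary string $s$, $\lambda$ for the empty string, and $x_m^n$ for $x_m\cdots x_n$. We fix a depth $D\ge0$, a sequence length $T\ge1$, and an arbitrary past $x_{1-D}^0$ known to both encoder and decoder. Dependence on the past is left out of the notation. Logarithms are to base 2, and $0^0=1$.

### B. Models and Parameters

A *model* $\mathcal S$ is a set of strings such that every semi-infinite sequence $\cdots x_{-1}x_0$ has exactly one suffix in $\mathcal S$. The class $\mathcal C_D$ consists of the models whose strings have length at most $D$.

To *split* a string $s$ is to replace it by $0s$ and $1s$. Every $\mathcal S\in\mathcal C_D$ arises from $\{\lambda\}$ by repeatedly splitting strings that are not in $\mathcal S$. Only strings shorter than $D$ get split, since each string of length $D$ has a suffix in $\mathcal S$. Each split adds one string, so there are $|\mathcal S|-1$ splits.

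*Definition 1:* The *tree source* with model $\mathcal S\in\mathcal C_D$ and parameters $\Theta_{\mathcal S}=\{\theta_s\in[0,1]:s\in\mathcal S\}$ emits $x_t=1$ with probability $\theta_s$, where $s$ is the suffix of $x_{t-D}^{t-1}$ in $\mathcal S$.

For $l(s)\le D$, let $a_s$ and $b_s$ count the zeros and the ones of $x_1^T$ that are immediately preceded by $s$ in $x_{1-D}^T$. Each symbol is counted by exactly one $s\in\mathcal S$. The actual probability $P_a$ of the sequence and the counts therefore satisfy

$$P_a(x_1^T)=\prod_{s\in\mathcal S}(1-\theta_s)^{a_s}\theta_s^{b_s},\qquad \sum_{s\in\mathcal S}(a_s+b_s)=T.\tag{1}$$

*Definition 2:* The *cost* of $\mathcal S\in\mathcal C_D$ is

$$\Gamma_D(\mathcal S)\triangleq|\mathcal S|-1+|\{s\in\mathcal S:l(s)<D\}|.\tag{2}$$

## III. Codes and Individual Redundancy

Consider a binary prefix code that gives $x_1^T$ a codeword of length $L(x_1^T)$.

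*Definition 3:* When $P_a(x_1^T)>0$, the *individual redundancy* of $x_1^T$ relative to the source $(\mathcal S,\Theta_{\mathcal S})$ is

$$\rho(x_1^T|\mathcal S,\Theta_{\mathcal S})\triangleq L(x_1^T)-\log\frac1{P_a(x_1^T)}.\tag{3}$$

As in [10], redundancies are considered only for sequences of positive probability.

## IV. Arithmetic Coding

A *coding distribution* is a positive function $P_c$ on sequences of length at most $T$ that equals 1 on the empty sequence and satisfies

$$P_c(x_1^{t-1}0)+P_c(x_1^{t-1}1)=P_c(x_1^{t-1}),\qquad t=1,\dots,T.\tag{4}$$

The classical construction of Elias, recalled in Appendix I, turns such a distribution into a code.

*Theorem 1:* The Elias code of a coding distribution $P_c$ is a prefix code, and for every $x_1^T$

$$L(x_1^T)<\log\frac1{P_c(x_1^T)}+2.\tag{5}$$

## V. Probability Estimation

*Definition 4:* The *Krichevsky–Trofimov (KT) probability* of a sequence with $a$ zeros and $b$ ones, where $n=a+b$, is

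$$P_e(a,b)\triangleq\frac{\prod_{k=1}^a(k-\frac12)\,\prod_{k=1}^b(k-\frac12)}{n!}=\frac{(2a)!\,(2b)!}{4^n\,a!\,b!\,n!}.\tag{6}$$

This is the standard value of the beta integral $\frac1\pi\int_0^1(1-\theta)^{a-1/2}\theta^{b-1/2}\,d\theta$, by which the estimator is introduced in [10]. A further zero multiplies (6) by $(a+\frac12)/(n+1)$, and a further one multiplies it by $(b+\frac12)/(n+1)$. Hence

$$P_e(a+1,b)+P_e(a,b+1)=P_e(a,b).\tag{7}$$

The next lemma is the heart of the matter. Its proof is in Appendix II.

*Lemma 1:* For $n=a+b\ge1$ and every $\theta\in[0,1]$,

$$P_e(a,b)\ \ge\ P_e(n,0)\,(1-\theta)^a\theta^b\ \ge\ \frac{(1-\theta)^a\theta^b}{2\sqrt n}.\tag{8}$$

## VI. Coding When the Tree Source Is Unknown

### A. The Weighted Coding Distribution

*Definition 5:* The nodes of the *context tree* are the strings of length at most $D$. The children of a node $s$ with $l(s)<D$ are $0s$ and $1s$. Given $x_1^t$, form its counts $a_s,b_s$ as in Section II and set

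$$P_w^s\triangleq\begin{cases}\frac12P_e(a_s,b_s)+\frac12P_w^{0s}P_w^{1s},&l(s)<D,\\[2pt] P_e(a_s,b_s),&l(s)=D.\end{cases}\tag{9}$$

The *context-tree weighting method* is the Elias code of $P_c(x_1^t)\triangleq P_w^\lambda$.

The following lemma, proved in Appendix III, allows us to apply Theorem 1.

*Lemma 2:* The function $P_c$ of Definition 5 is a coding distribution.

### B. The Redundancy Bound

*Definition 6:* Let

$$\gamma(z)\triangleq\begin{cases}z,&0\le z<1,\\ \frac12\log z+1,&z\ge1.\end{cases}\tag{10}$$

This function is concave: its two pieces are concave, they meet at $z=1$, and the slope drops there from $1$ to $1/(2\ln2)$. Lemma 1 and $P_e(0,0)=1$ give

$$P_e(a,b)\ge2^{-\gamma(a+b)}(1-\theta)^a\theta^b\qquad\text{for all }a,b\ge0,\ \theta\in[0,1].\tag{11}$$

We can now state the main theorem of [10].

*Theorem 2 (Willems, Shtarkov, and Tjalkens):* For every past, every sequence $x_1^T$, every model $\mathcal S\in\mathcal C_D$, and every parameter vector $\Theta_{\mathcal S}$, the context-tree weighting method satisfies

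$$\rho(x_1^T|\mathcal S,\Theta_{\mathcal S})<\Gamma_D(\mathcal S)+|\mathcal S|\,\gamma\!\left(\frac T{|\mathcal S|}\right)+2.\tag{12}$$

The code does not depend on the source, so the source in (12) may be chosen after the sequence is seen.

*Corollary 1:* For every past and every $x_1^T$,

$$L(x_1^T)<\min_{\mathcal S\in\mathcal C_D}\min_{\Theta_{\mathcal S}}\left(\log\frac1{P_a(x_1^T)}+\Gamma_D(\mathcal S)+|\mathcal S|\,\gamma\!\left(\frac T{|\mathcal S|}\right)\right)+2.\tag{13}$$

*Proof of Theorem 2:* We have

$$\begin{aligned}
P_c(x_1^T)=P_w^\lambda&\ge2^{-(|\mathcal S|-1)}\prod_{s\in\mathcal S}P_w^s\\
&\ge2^{-\Gamma_D(\mathcal S)}\prod_{s\in\mathcal S}P_e(a_s,b_s)\\
&\ge2^{-\Gamma_D(\mathcal S)-\sum_{s\in\mathcal S}\gamma(a_s+b_s)}\,P_a(x_1^T)\\
&\ge2^{-\Gamma_D(\mathcal S)-|\mathcal S|\gamma(T/|\mathcal S|)}\,P_a(x_1^T).
\end{aligned}\tag{14}$$

The first line applies $P_w^s\ge\frac12P_w^{0s}P_w^{1s}$ at each of the $|\mathcal S|-1$ splits that produce $\mathcal S$. The second uses $P_w^s\ge\frac12P_e(a_s,b_s)$ when $l(s)<D$, and $P_w^s=P_e(a_s,b_s)$ when $l(s)=D$. The third combines (11) with (1). The fourth is Jensen's inequality, since the $|\mathcal S|$ numbers $a_s+b_s$ sum to $T$. Inserting (14) into (5) gives (12). ∎

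## VII. Other Alphabets

This section is not needed for Theorem 2. It shows that the argument of Appendix II also covers an alphabet of $m\ge2$ symbols. For a count vector $\mathbf a=(a_1,\dots,a_m)$ with sum $n\ge1$, the KT probability is

$$P_e(\mathbf a)=\frac{\prod_{r=1}^m\prod_{k=1}^{a_r}(k-\frac12)}{\prod_{k=0}^{n-1}(k+\frac m2)}.$$

In terms of multinomial coefficients, $P_e(\mathbf a)/P_e(n,0,\dots,0)=\binom n{\mathbf a}/\binom{2n}{2\mathbf a}$.

Let $B$ be the multinomial distribution of $n$ draws from $(\theta_1,\dots,\theta_m)$. If $\mathbf i+\mathbf j=2\mathbf a$, then $i_r!\,j_r!\ge(a_r!)^2$ for each $r$, so $B(\mathbf i)B(\mathbf j)\le B(\mathbf a)^2$. The summation (18) below applies unchanged and gives

$$P_e(\mathbf a)\ge P_e(n,0,\dots,0)\prod_{r}\theta_r^{a_r}.$$

Moreover,

$$P_e(n,0,\dots,0)=\frac1m\prod_{k=1}^{n-1}\prod_{r=1}^{m-1}\frac{2k+r}{2k+r+1}\ \ge\ \frac1{m\,n^{(m-1)/2}},\tag{15}$$

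because each fraction is at least $(2k+1)/(2k+2)\ge\sqrt{k/(k+1)}$. The loss is thus at most $\frac{m-1}2\log n+\log m$. This is the known per-leaf term for nonbinary context trees (see [8] and [4, Corollary 3.9]).

## VIII. Final Remarks

Neither Theorem 2 nor the statement of Lemma 1 is new. Our proof of the lemma shares the factorial form (6), and the reduction to a constant sequence, with the argument in [2]. What changes is the reduction itself: the likelihood maximization and the assignment of factors are both replaced by (17) and (18).

Inequality (17) is the familiar log-concavity of the binomial distribution (see [6] for a survey). The step from log-concavity to (18) is elementary, and we regard it as folklore. We have not seen it applied to the KT estimator.

The first two lines of (14) carry out, for a general model, the calculation that [10, Example 2] makes for one model. They make it unnecessary to expand $P_w^\lambda$ as a mixture over all models, as is done in [10, Lemma 2]. The function $\gamma$, the use of Jensen's inequality, and the arguments of Appendices I and III follow [10].

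## Appendix I. The Elias Code

*Proof of Theorem 1:* By (4), the numbers $P_c(x_1^T)$ sum to 1. Partition $[0,1)$ into half-open intervals of these lengths, in lexicographic order. For a sequence with interval $[A,A+P)$, put

$$L=\lceil\log(1/P)\rceil+1,\qquad F=2^{-L}\lceil2^LA\rceil.$$

Since $A\le F<A+2^{-L}$ and $2\cdot2^{-L}\le P$, the interval $[F,F+2^{-L})$ lies inside $[A,A+P)$. The codeword consists of the $L$ binary digits of $F$.

If one codeword were a prefix of another, their intervals $[F,F+2^{-L})$ would be nested. These intervals are disjoint, so the code is a prefix code. The choice of $L$ gives (5). ∎

## Appendix II. The Bound on the KT Estimator

*Proof of Lemma 1:* Put $p=(1-\theta)^a\theta^b$. We may assume $p>0$.

1) By (6),

$$\frac{P_e(a,b)}{P_e(n,0)}=\frac{(2a)!\,(2b)!\,n!}{a!\,b!\,(2n)!}=\binom nb\bigg/\binom{2n}{2b}.\tag{16}$$

For $0\le i\le n$, let $B(i)=\binom ni(1-\theta)^{n-i}\theta^i$ be the probability of $i$ ones in $n$ independent tosses. Suppose $0\le i,j\le n$ and $i+j=2b$. The middle binomial coefficient is the largest in its row, so $i!\,j!\ge(b!)^2$ and $(n-i)!\,(n-j)!\ge(a!)^2$. Therefore

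$$B(i)B(j)=\frac{(n!)^2\,p^2}{i!\,j!\,(n-i)!\,(n-j)!}\le B(b)^2.\tag{17}$$

It follows that $B(i)B(j)\le B(b)\sqrt{B(i)B(j)}\le B(b)\,\frac{B(i)+B(j)}2$. Now compute the probability of $2b$ ones in $2n$ tosses by counting the ones in each half:

$$\binom{2n}{2b}p^2=\sum_{i+j=2b}B(i)B(j)\ \le\ B(b)\sum_{i+j=2b}\frac{B(i)+B(j)}2\ \le\ B(b)=\binom nb\,p.\tag{18}$$

The last inequality holds because $B$ sums to 1. Dividing by $p$ and using (16) gives the first inequality in (8).

2) Since $(k-\frac12)^2\ge k(k-1)$,

$$P_e(n,0)=\frac12\prod_{k=2}^n\frac{k-\frac12}k\ \ge\ \frac12\prod_{k=2}^n\sqrt{\frac{k-1}k}=\frac1{2\sqrt n}.\tag{19}$$

This is the second inequality in (8). ∎

## Appendix III. Consistency of the Weighting

*Proof of Lemma 2:* All weighted probabilities are positive, and for the empty sequence they all equal 1.

To prove (4), fix $x_1^{t-1}$. Call a quantity *additive* if its values after appending 0 and after appending 1 sum to its present value. Appending a symbol changes the counts only on the path formed by the suffixes of $x_{t-D}^{t-1}$. At each node $s$ of this path, $P_e(a_s,b_s)$ is additive by (7). In particular, $P_w^s$ is additive at the node of the path with $l(s)=D$.

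Every other node of the path has one child on the path and one child off it. The weighted probability of the latter does not change, since no count in its subtree does. Thus (9) expresses $P_w^s$ as a fixed linear combination of $P_e(a_s,b_s)$ and the weighted probability of the child on the path. Additivity therefore passes along the path to the root $\lambda$, which is (4). ∎
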